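\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[mathcal]{eucal}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\newtheorem{proposition}{Proposition}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\title{A Short Proof of the Convex Formulation of\\ Submodular Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider Bach's theorem that a continuous submodular function can be minimized under
ordering constraints by solving a convex problem over tuples of probability measures.
Its difficult part is the convexity of the objective, which was originally obtained from
multi-marginal optimal transport. We give a self-contained proof based on one exchange
operation on pairs of cumulative functions, which keeps their sum, does not increase their
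total cost, and halves the bound on their difference. No transport plan, duality or
discretization is needed. The proof also applies to costs that are defined only on the
feasible set.
\end{abstract}

\section{Introduction}

Isotonic regression estimates a vector whose components are known to respect a partial order.
Given a cost $H$ and the edge set $E$ of a directed acyclic graph on $\{1,\dots,n\}$, the
problem is
\begin{equation}
\label{eq:Hiso}
\min_{x \in \mathcal{K}} H(x), \quad \mbox{where }
\mathcal{K} = \big\{ x \in [0,1]^n : \ x_i \geqslant x_j \mbox{ for all } (i,j) \in E \big\}.
\end{equation}
When $H$ is continuous and submodular, Bach~\cite[Prop.~1]{bach2017} showed that \eq{Hiso} is
equivalent to a \emph{convex} problem. Each variable becomes a probability measure, each
inequality becomes a stochastic dominance constraint, and $H$ becomes an explicit extension~$h$.

The equivalence of the two problems is a short averaging argument that holds for any
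continuous~$H$. Submodularity is needed only for the convexity of $h$, which~\cite{bach2017}
quotes from~\cite{bach2015}. Almost all of the work in a complete proof therefore lies in
this convexity, and this is the part that we simplify.

Several proofs are available. In~\cite{bach2015}, following~\cite{carlier}, an analysis of
monotone transport plans identifies $h$ with the value of a multi-marginal transport problem.
This identification also follows from the rearrangement inequality of Lorentz and
Tchen~\cite{lorentz,tchen}. Alternatively, one can view $h$ as a Choquet
integral~\cite{choquet} and adapt the proofs known for set-functions. The most elementary of
these reduce to step functions, solve the resulting combinatorial problem, and pass to the
limit. The combinatorial step is the greedy algorithm~\cite{lovasz1983}, or uncrossing with a
potential that forces termination~\cite{lovasz2025}, or an identity between staircase subsets
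of $\mathbb{N}^2$ followed by an induction~\cite{alfonsi}. In this paper, we keep a passage to
the limit but remove the reduction to step functions. The combinatorial step is replaced by
one use of the definition of submodularity and the fact that $d \mapsto c - |d-c|$ maps
$[0,2c]$ into $[0,c]$.

The ingredients come from other areas. Our exchange operation is the one that defines
translation submodularity in discrete convex analysis~\cite{murota}. The principle that
submodularity and translation invariance lead to convexity is known, under various assumptions,
from Murota and Shioura~\cite{murotashioura} and Marinacci and Montrucchio~\cite{mm}; Wang and
Yu~\cite{wangyu} carry it to $L^\infty$ through step functions. Closest to our iteration is the
composition of elementary contractions for nonlinear Dirichlet forms, by Brigati and
Hartarsky~\cite{bh} and by Puchert~\cite{puchert}, who also deduces convexity from contraction
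inequalities. We claim neither the principle nor the idea of composing contractions. Our point
is that they can be applied directly to cumulative functions, where every step takes a few
lines. None of the results cited above is used in the proofs.

The paper contains the following:
\begin{itemize}
\item[--] After setting up the extension in \mysec{review}, we prove its convexity in
\mysec{convex} and complete the proof of Bach's theorem in \mysec{domin}. The only tool from
analysis is dominated convergence.
\item[--] We show in \mysec{cons} that the same proof covers costs defined only on
$\mathcal{K}$ or on a grid in $\mathcal{K}$, and that the transport formula of~\cite{bach2015}
becomes a corollary.
\end{itemize}

\section{Submodular Functions and their Extension}
\label{sec:review}

In this section, we recall the definitions of~\cite{bach2017,bach2015}, and then write the
extension in a form that does not require unit mass.

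\paragraph{Definition.}
We write $\wedge$ and $\vee$ for the minimum and the maximum. These operations, like
inequalities and the addition of a scalar, act component-wise on vectors and point-wise on
functions. We fix a continuous function $H: [0,1]^n \to \rb$ which is \emph{submodular}, that is,
\begin{equation}
\label{eq:submod}
H(x \wedge y) + H(x \vee y) \leqslant H(x) + H(y) \quad \mbox{for all } x,y \in [0,1]^n.
\end{equation}

\paragraph{Extension to measures.}
Let $\mathcal{P}$ be the set of Borel probability measures on $[0,1]$. For
$\mu \in \mathcal{P}^n$ and $s,t \in [0,1]$, set
\[
F_{\mu_i}(s) = \mu_i([s,1]), \qquad
F_{\mu_i}^{-1}(t) = \sup \{ s \in [0,1] : \ F_{\mu_i}(s) \geqslant t \},
\]
and let $F_\mu$ and $F_\mu^{-1}$ be the corresponding $n$-tuples. The extension of $H$ is
\[
h(\mu) = \int_0^1 H\big[ F_\mu^{-1}(t) \big] \, dt .
\]
If $\delta_x$ is the tuple of Dirac measures at $x_1,\dots,x_n$, then $F_{\delta_x}^{-1}(t)=x$
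for $t \in (0,1]$, and thus $h(\delta_x) = H(x)$. Adding a constant to $H$ adds the same
constant to $h$, so we assume from now on that $H(0)=0$.

\paragraph{Extension to a cone.}
Let $\mathcal{C}$ be the convex cone of tuples $\rho = (\rho_1,\dots,\rho_n)$ of non-increasing
functions from $[0,1]$ to $[0,\infty)$. Each level set $\{ \rho_i \geqslant t\}$ is a (possibly
empty) initial segment of $[0,1]$. For $t>0$, let $\rho^{-1}(t) \in [0,1]^n$ be the vector of
the lengths of these $n$ segments. It is non-increasing in $t$ and zero for large $t$, so we
may define
\[
f(\rho) = \int_0^\infty H\big[ \rho^{-1}(t) \big] \, dt .
\]
We will use three properties of $f$, none of which involves submodularity.
\begin{itemize}
\item[(a)] \emph{For $\mu \in \mathcal{P}^n$, we have $f(F_\mu) = h(\mu)$.} Indeed, the two
definitions of the inverse agree for $t \in (0,1]$, and the integrand is $H(0)=0$ for $t>1$.
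\item[(b)] \emph{For $\lambda>0$, we have $f(\lambda \rho) = \lambda f(\rho)$.} Indeed,
$(\lambda\rho)^{-1}(t) = \rho^{-1}(t/\lambda)$.
\item[(c)] \emph{If $\rho^k \to \rho$ point-wise in $\mathcal{C}$ and all $\rho^k$ are bounded
by a constant $a$, then $f(\rho^k) \to f(\rho)$.} Indeed, for all but countably many $t$, the
sets $\{\rho_i = t\}$ have length zero. For such $t$, the indicator of
$\{\rho_i^k \geqslant t\}$ tends to that of $\{\rho_i \geqslant t\}$ almost everywhere, and so
$(\rho^k)^{-1}(t) \to \rho^{-1}(t)$. As $H$ is continuous and bounded, dominated convergence on
$(0,a]$ gives the claim.
\end{itemize}

\section{Convexity through Repeated Exchanges}
\label{sec:convex}

We first apply \eq{submod} to the level $t+c$ of one tuple and the level $t$ of another.

\begin{proposition}
\label{prop:exchange}
Let $\rho,\sigma \in \mathcal{C}$ and $c \geqslant 0$. Define the \emph{exchange with offset} $c$ by
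\[
\rho' = \rho \wedge (\sigma + c), \qquad \sigma' = (\rho - c) \vee \sigma .
\]
Then $\rho',\sigma' \in \mathcal{C}$ and $f(\rho') + f(\sigma') \leqslant f(\rho) + f(\sigma)$.
\end{proposition}
\begin{proof}
Both $\rho'$ and $\sigma'$ are non-negative and non-increasing. For $t>0$,
\[
\{ \rho_i' \geqslant t+c \} = \{ \rho_i \geqslant t+c \} \cap \{ \sigma_i \geqslant t \},
\qquad
\{ \sigma_i' \geqslant t \} = \{ \rho_i \geqslant t+c \} \cup \{ \sigma_i \geqslant t \}.
\]
Two initial segments are always nested, so their intersection has the smaller of the two
lengths and their union has the larger. Thus \eq{submod} gives
\[
H\big[ (\rho')^{-1}(t+c) \big] + H\big[ (\sigma')^{-1}(t) \big]
\leqslant H\big[ \rho^{-1}(t+c) \big] + H\big[ \sigma^{-1}(t) \big].
\]
Integrating over $t>0$ accounts for all of the desired inequality except the levels in $(0,c]$
of $\rho'$ and $\rho$. At these levels $\rho'$ and $\rho$ have the same level sets, because
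$\sigma + c \geqslant c$.
\end{proof}
The exchange changes nothing where $\rho - \sigma \leqslant c$, and elsewhere it replaces
$(\rho,\sigma)$ by $(\sigma+c,\rho-c)$. It therefore keeps the sum and folds the difference at
height $c$:
\begin{equation}
\label{eq:fold}
\rho' + \sigma' = \rho + \sigma, \qquad \rho' - \sigma' = c - | \rho - \sigma - c | .
\end{equation}
Repeated folding makes the difference vanish.\footnote{The sequence of offsets below resembles
the one in Batcher's odd-even merge of two sorted lists~\cite{batcher}.}

\begin{proposition}
\label{prop:convex}
The function $h$ is convex on $\mathcal{P}^n$.
\end{proposition}
\begin{proof}
Let $\mu,\nu \in \mathcal{P}^n$ and $\lambda \in (0,1)$, and set $\rho = \lambda F_\mu$ and
$\sigma = (1-\lambda) F_\nu$. Start from $\rho^0 = \rho \vee \sigma$ and
$\sigma^0 = \rho \wedge \sigma$, which are the two outputs of the exchange with offset $0$.
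For $k \geqslant 1$, obtain $(\rho^k,\sigma^k)$ from $(\rho^{k-1},\sigma^{k-1})$ by the exchange
with offset $2^{-k}$. Since $0 \leqslant \rho^0 - \sigma^0 \leqslant 1$, \eq{fold} gives by
induction
\[
\rho^k + \sigma^k = \rho + \sigma \leqslant 1, \qquad
0 \leqslant \rho^k - \sigma^k \leqslant 2^{-k}.
\]
Hence both sequences are bounded by $1$ and tend to $\frac{1}{2}(\rho+\sigma)$. By
Prop.~\ref{prop:exchange}, (c) and (b),
\[
f(\rho) + f(\sigma) \ \geqslant \ \lim_{k \to \infty} \big[ f(\rho^k) + f(\sigma^k) \big]
\ = \ 2 f\Big( \frac{\rho+\sigma}{2} \Big) \ = \ f(\rho+\sigma).
\]
As $\rho + \sigma = F_{\lambda \mu + (1-\lambda)\nu}$, properties (a) and (b) turn this into
$\lambda h(\mu) + (1-\lambda) h(\nu) \geqslant h(\lambda \mu + (1-\lambda) \nu)$.
\end{proof}

\section{Isotonic Constraints and the Convex Problem}
\label{sec:domin}

First-order stochastic dominance, written $\mu_i \succcurlyeq \mu_j$, means that
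$F_{\mu_i} \geqslant F_{\mu_j}$ on $[0,1]$. The counterpart of \eq{Hiso} for measures is
\begin{equation}
\label{eq:hiso}
\min_{\mu \in \mathcal{M}} h(\mu), \quad \mbox{where }
\mathcal{M} = \big\{ \mu \in \mathcal{P}^n : \ \mu_i \succcurlyeq \mu_j
\mbox{ for all } (i,j) \in E \big\}.
\end{equation}
We can now prove the main result. What remains is the averaging argument of~\cite{bach2017},
which we give in full.

\begin{proposition}[Bach]
\label{prop:main}
Let $H: [0,1]^n \to \rb$ be continuous and submodular. Then \eq{hiso} is a convex problem, and
the minima in \eq{Hiso} and \eq{hiso} are attained and equal. A tuple $\mu \in \mathcal{P}^n$
solves \eq{hiso} if and only if $F_\mu^{-1}(t)$ solves \eq{Hiso} for almost every $t \in [0,1]$.
\end{proposition}
\begin{proof}
The set $\mathcal{M}$ is defined by linear inequalities, and $h$ is convex by
Prop.~\ref{prop:convex}, so the problem is convex.

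Next, $\mu \in \mathcal{M}$ if and only if $F_\mu^{-1}(t) \in \mathcal{K}$ for almost every $t$.
Indeed, $F_{\mu_i} \geqslant F_{\mu_j}$ implies $F_{\mu_i}^{-1} \geqslant F_{\mu_j}^{-1}$ by
definition. Conversely, the left-continuity of $F_{\mu_i}$ gives
$F_{\mu_i}^{-1}(t) \geqslant s \Leftrightarrow t \leqslant F_{\mu_i}(s)$. Thus $F_{\mu_i}(s)$ is
the length of $\{ t \in [0,1] : F_{\mu_i}^{-1}(t) \geqslant s \}$, and
$F_{\mu_i}^{-1} \geqslant F_{\mu_j}^{-1}$ almost everywhere implies
$F_{\mu_i} \geqslant F_{\mu_j}$.

Finally, let $x^\ast$ minimize $H$ on the non-empty compact set $\mathcal{K}$. Then
$\delta_{x^\ast} \in \mathcal{M}$ and $h(\delta_{x^\ast}) = H(x^\ast)$, while for every
$\mu \in \mathcal{M}$,
\[
h(\mu) - H(x^\ast) = \int_0^1 \Big( H\big[ F_\mu^{-1}(t) \big] - H(x^\ast) \Big) dt
\]
has a non-negative integrand. The two minima are therefore equal. Moreover, $\mu$ solves
\eq{hiso} exactly when it is feasible and this integrand vanishes almost everywhere, that is,
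when $F_\mu^{-1}(t) \in \mathcal{K}$ and $H[F_\mu^{-1}(t)] = H(x^\ast)$ for almost every $t$.
\end{proof}

\section{Further Consequences}
\label{sec:cons}

In this section, we record three by-products, which are not needed for Prop.~\ref{prop:main}.

\paragraph{Costs defined only on the feasible set.}
The set $\mathcal{K}$ contains $0$ and is closed under $\wedge$ and $\vee$. Suppose that $H$ is
defined, continuous and submodular only on $\mathcal{K}$, so that $h$ is defined only
on~$\mathcal{M}$. Then Prop.~\ref{prop:main} still holds. To see this, replace $\mathcal{C}$ by
the convex cone of those $\rho \in \mathcal{C}$ such that $\rho_i \geqslant \rho_j$ for all
$(i,j) \in E$. This cone contains $F_\mu$ for $\mu \in \mathcal{M}$, is preserved by exchanges,
and its elements satisfy $\rho^{-1}(t) \in \mathcal{K}$ for all $t>0$. The proofs then never
evaluate $H$ outside $\mathcal{K}$. This covers more costs, as the example in
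Appendix~\ref{app:example} shows.

\paragraph{Discretized problems.}
Let $G = \{g_0,\dots,g_m\}$ with $0=g_0<\cdots<g_m=1$, and let $H$ be defined and submodular
only on $\mathcal{K} \cap G^n$, as happens (up to scaling) in the higher-order scheme
of~\cite[Section~5]{bach2017}. Restrict the previous cone further, to functions that are
constant on each interval $(g_{l-1},g_l]$. It is again a convex cone preserved by exchanges,
and now $\rho^{-1}(t) \in \mathcal{K} \cap G^n$. Hence Prop.~\ref{prop:main} holds for
$x \in \mathcal{K} \cap G^n$ and measures supported on $G$.

\paragraph{Optimal transport.}
Let $H$ again be defined on the cube, and let $X$ be a random vector in $[0,1]^n$ with marginals
$\mu_1,\dots,\mu_n$. If $X$ takes finitely many values $x^l$ with probabilities $p_l$, then
$\mu = \sum_l p_l \delta_{x^l}$, and Prop.~\ref{prop:convex} gives
\[
h(\mu) \leqslant \sum_l p_l H(x^l) = \mathbb{E} H(X).
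\]
For general $X$, apply this to $2^{-k} \lceil 2^k X \rceil$. These vectors decrease to $X$, so
their cumulative functions converge point-wise to $F_\mu$. Property (c) and dominated
convergence then give $h(\mu) \leqslant \mathbb{E} H(X)$. Equality holds for
$X = F_\mu^{-1}(T)$ with $T$ uniform on $[0,1]$. We thus recover the inequality
of~\cite{lorentz,tchen} for continuous $H$, that is, the transport formula from
which~\cite{bach2015} derives convexity.

\section{Conclusion}

We have given a complete proof of the convex formulation of submodular isotonic regression in
which submodularity enters through a single inequality between shifted level sets. Two
directions seem natural: (a) the convexity gap of $h$ is the sum of the gaps in the successive
exchanges, which could lead to quantitative convexity for strictly submodular costs; (b) we
have not revisited the complexity bounds of~\cite{bach2017}, and it would be interesting to know
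whether exchanges help to analyze the approximately submodular functions that arise there.

\appendix

\section{A cost with no submodular extension to the cube}
\label{app:example}

Take $n=2$, $E = \{(1,2)\}$ and $H(x) = -\sqrt{x_1 - x_2}$ on $\mathcal{K}$. We first check
\eq{submod}, which is trivial for comparable points. Otherwise, say $x_1 \geqslant y_1$ and
$x_2 \leqslant y_2$. The numbers $y_1 - x_2$ and $x_1 - y_2$ lie between $y_1 - y_2$ and
$x_1 - x_2$ and have the same sum as these two, so \eq{submod} follows from the convexity of
$u \mapsto -\sqrt{u}$.

Suppose that $H$ had a real-valued submodular extension to $[0,1]^2$. To each rectangle
$[a,a'] \times [b,b']$, assign the number
\[
H(a',b) + H(a,b') - H(a,b) - H(a',b') \geqslant 0 .
\]
Summed over the cells of the regular $N \times N$ grid, these numbers telescope to the one
assigned to $[0,1]^2$, which does not depend on $N$. However, the $N-1$ cells
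$[\frac{l}{N},\frac{l+1}{N}] \times [\frac{l-1}{N},\frac{l}{N}]$, for $1 \leqslant l < N$, lie
in $\mathcal{K}$, and each contributes $(2-\sqrt{2})/\sqrt{N}$. Their total tends to infinity
with $N$, which is a contradiction.

\end{document}
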